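# A law of the logarithm for multivariate kernel quantile density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile function of a distribution on $\mathbb R^d$ may be defined as the optimal transport map from the uniform law on a ball. Its Jacobian is the quantile density, which we estimate by smoothing and differentiating the empirical transport map. We consider uncensored independent observations whose quantile function is smooth and nondegenerate up to the boundary. In every dimension $d\ge2$ we prove a law of the logarithm for this estimator on compact interior sets, with its exact constant. The law is centered at the mean. It holds for regular bandwidth sequences between $n^{-1/d}$ times a power of $\log n$ and a negative power of $n$. For $d\ge3$ we also show that the transport step adds a bias of at most $n^{-2/d}$, up to logarithms, throughout this range. This gives, in every dimension, the exact almost sure uniform error for bandwidths $c(\log n/n)^{1/(d+4)}$, and the best $c$ for estimating the determinant. Higher derivatives are also treated.

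## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with quantile function $Q$ and quantile density $q=Q'$. Let $\hat Q_n$ be the empirical quantile function. A kernel estimator of $q$, going back to Parzen (1979), is
$$\hat q_n(t)=-\frac1{h_n^2}\int_0^1\hat Q_n(x)K'\Big(\frac{x-t}{h_n}\Big)dx .\tag{1.1}$$
Write $\bar q_n$ for the same expression with $Q$ in place of $\hat Q_n$. Building on the work of Stute (1982) on density estimators, Xiang (1994) obtained, under conditions on $q$, $K$ and $h_n$, the law
$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{\log h_n^{-1}}}\ \sup_{t\in J}\frac{|\hat q_n(t)-\bar q_n(t)|}{q(t)}=\Big(2\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{1.2}$$
on compact intervals $J\subset(0,1)$, together with a version for censored data. From it he derived the optimal bandwidth for almost sure uniform convergence, which is of order $(\log n/n)^{1/5}$ for second-order kernels. Related results are in Deheuvels and Mason (1992), Viallon (2007) and Franguridi (2022). All of them rely on the ordering of the real line.

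Now let the $X_i$ take values in $\mathbb R^d$, $d\ge2$. Let $\Omega$ be the open ball of volume one centered at the origin, and let $P$ be Lebesgue measure on $\Omega$. By Brenier (1991), there is a unique gradient of a convex function, $Q=\nabla\varphi$, which carries $P$ to the law of $X_1$. This is a multivariate quantile function in the sense of Chernozhukov, Galichon, Hallin and Henry (2017). The quantile density is the matrix $q=D^2\varphi$. If $X_1$ has density $f$, then $\det q=1/f(Q)$.

The empirical quantile function $\hat Q_n=\nabla\hat\varphi_n$ carries $P$ to the empirical law of the sample. It takes the value $X_i$ on a convex cell of volume $1/n$. With $h=h_n$ and $K_h(x)=h^{-d}K(x/h)$, the analogue of (1.1) is
$$\hat q_n(t)=-\frac1{h^{d+1}}\int_\Omega\hat Q_n(x)\,\nabla K\Big(\frac{x-t}h\Big)^{\!\top}dx=\int_\Omega\hat\varphi_n(x)\,D^2K_h(x-t)\,dx .\tag{1.3}$$
We again put $\bar q_n=K_h*q$. One transport problem has to be solved, and its solution serves for every bandwidth.

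There are two obstacles to extending (1.2). First, the map $\hat Q_n$ is a nonlinear function of the whole sample, and it is rough at the scale $n^{-1/d}$. Linearizing it leaves an error of apparent size $n^{-2/d}h^{-2}$ in (1.3). This is smaller than the noise level $(nh^d)^{-1/2}$ only when $d\le3$. Second, the error need not have mean zero. Even a bound of order $n^{-2/d}$ for the bias of $\hat Q_n$ would lose a factor $1/h$ on differentiation. It would then cover the optimal bandwidth only when $d<8$.

We overcome both obstacles under the assumptions (1.4)–(1.7) below. Theorem 2.1 bounds the fluctuation and the mean of the linearization error. Theorem 2.2 is the law of the logarithm for the matrix $\hat q_n$, centered at its mean. The centering may be replaced by $\bar q_n$ when $h_n\le n^{-\eta}$ for some $\eta>\max\{0,(d-4)/d^2\}$. In that range $\det\hat q_n$ satisfies (1.2) with $h_n^d$ in place of $h_n$. The range contains $\eta$ close to $1/(d+4)$ for every $d$. So the optimal bandwidth calculation can be completed in every dimension, which is done in Theorem 2.9.

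The closest earlier work is the following.

- The linearization was proposed by Caracciolo, Lucibello, Parisi and Sicuro (2014), and developed by Ambrosio, Stra and Trevisan (2019) and Goldman, Huesmann and Otto (2021).
- Goldman and Huesmann (2022) proved Gaussian limits for local averages of the empirical map, for uniform data on a torus and $d=2,3$. They point out that their estimates do not suffice for $d>3$.
- Manole, Balakrishnan, Niles-Weed and Wasserman (2023) proved a pointwise central limit theorem on the torus for a different estimator, in which the data are smoothed before being transported.
- González-Sanz, Mordant and Sheng (2026) obtained rates and a functional central limit theorem for the empirical potential. A form of the identity (2.10) appears there. González-Sanz, Sheng, Wu and Avella Medina (2026) studied the influence function of transport quantiles.
- Feng and Mordant (2026) and Feng (2026) analyzed the fluctuations of the matching cost on the torus by perturbing the sample.

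We know of no earlier law of the logarithm for (1.3) when $d\ge2$.

Three of our devices are borrowed. Lemma 2.4 is a compactness argument in the style of Avellaneda and Lin (1987). Lemma 2.5 uses the consistency of finite volume schemes on orthogonal meshes; see Eymard, Gallouët and Herbin (2000) and Bou-Rabee and Gwynne (2024). Combining gradient estimates with concentration, as in Lemma 2.6, is familiar from stochastic homogenization; see Gloria and Otto (2011). The bias is handled in Lemma 2.7 by a second-order expansion of the cells under a flow that preserves the law of the sample.

Throughout, $J\subset\Omega$ is a nonempty compact set equal to the closure of its interior. We assume that
$$\varphi\in C^\infty(\bar\Omega)\quad\text{and}\quad q\text{ is positive definite on }\bar\Omega.\tag{1.4}$$
By Caffarelli (1996) and Urbas (1997), this holds if $X_1$ has a smooth positive density on the closure of a bounded, smooth, uniformly convex domain. For the kernel we require that
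$$K\in C^\infty(\mathbb R^d)\text{ is even and vanishes outside the unit ball},\qquad\int K=1.\tag{1.5}$$
The conditions on the bandwidths, for all large $n$, are
$$h_n\to0,\qquad nh_n^d\ge(\log n)^{d\gamma},\tag{1.6}$$
$$h_n\downarrow,\qquad nh_n^d\uparrow,\qquad h_n\le n^{-\eta}\ \text{ for some }\eta>0 .\tag{1.7}$$
Here $\gamma=\gamma(d)$ is a sufficiently large constant, which we do not optimize. Censored data are not treated.

Section 2 contains the main results, their proofs and the optimal bandwidth. Section 3 concerns higher derivatives.

## 2. Main results

Put $A=q^{-1}$ and $U_i=Q^{-1}(X_i)$. The $U_i$ are independent with law $P$, and $P_n$ denotes their empirical measure. For smooth $g$, let $\zeta=Gg$ be the solution of
$$-\operatorname{div}(A\nabla\zeta)=g-\int_\Omega g\ \text{ in }\Omega,\qquad A\nabla\zeta\cdot\nu=0\ \text{ on }\partial\Omega,\qquad\int_\Omega\zeta=0,$$
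where $\nu$ is the outer normal. The operator $G$ acts on matrices entrywise.

**Theorem 2.1.** *There is $\gamma=\gamma(d)$ such that, under (1.4)–(1.6), with probability 1,*
$$\sup_{t\in J}\Big|\hat q_n(t)-E\hat q_n(t)-\frac1n\sum_{i=1}^nG\big[D^2K_h(\cdot-t)\big](U_i)\Big|=O\Big(\frac{(\log n)^\gamma}{(nh^d)^{1/2+1/d}}\Big).\tag{2.1}$$
*Moreover,*
$$\sup_{t\in J}|E\hat q_n(t)-\bar q_n(t)|=\begin{cases}O\big((\log n)^\gamma\, n^{-2/d}\big),&d\ge3,\\ O\big((\log n)^\gamma\,(nh^2)^{-1}\big),&d=2.\end{cases}\tag{2.2}$$

For symmetric matrices write $\langle B,M\rangle=\operatorname{tr}(BM)$. With $\hat K(\xi)=\int e^{-i\xi\cdot x}K(x)\,dx$, define
$$a_n=\Big(\frac{2\log h_n^{-d}}{nh_n^d}\Big)^{1/2},\qquad\sigma_t^2(B)=\frac1{(2\pi)^d}\int\Big(\frac{\xi\cdot B\xi}{\xi\cdot A(t)\xi}\Big)^2|\hat K(\xi)|^2d\xi .$$

**Theorem 2.2.** *Assume (1.4)–(1.7). With probability 1, for every continuous field $B(t)$ of symmetric matrices and every continuous real function $b(t)$ on $J$,*
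$$\lim_{n\to\infty}\sup_{t\in J}\Big\{\frac{\langle B(t),\hat q_n(t)-E\hat q_n(t)\rangle}{a_n}+b(t)\Big\}=\max_{t\in J}\{\sigma_t(B(t))+b(t)\}.\tag{2.3}$$
*The mean $E\hat q_n$ may be replaced by $\bar q_n$ if (1.7) holds with*
$$\eta>\max\{0,(d-4)/d^2\}.\tag{2.4}$$

**Corollary 2.3.** *Assume (1.4)–(1.7) and (2.4). With probability 1,*
$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{\log h_n^{-d}}}\ \sup_{t\in J}\frac{|\det\hat q_n(t)-\det\bar q_n(t)|}{\det q(t)}=\Big(2\int K^2\Big)^{1/2}.\tag{2.5}$$

### 2.1. Preliminaries

We work with a slightly more general statistic. Fix a smooth function $L$ that vanishes outside the unit ball and satisfies $\int L=0$ and $\int xL(x)\,dx=0$. For $t\in J$ put
$$g_t=h^{-d-2}L\Big(\frac{\cdot-t}h\Big),\qquad\zeta_t=Gg_t,\qquad T_n(t)=\int g_t\hat\varphi_n,\qquad Z_n(t)=\int\zeta_t\,dP_n .$$
The choice $L=\langle B,D^2K\rangle$ gives $T_n=\langle B,\hat q_n\rangle$.

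The letters $C,c$ denote positive constants that do not depend on $n$, $h$, $t$ or the sample. The letter $\Lambda$ denotes a quantity $C(\log n)^p$, with $p$ depending only on $d$. All three may change from line to line, and $n$ is always large. By (1.4), $(Q(x)-Q(y))\cdot(x-y)\ge c|x-y|^2$ on $\bar\Omega$, so $Q$ is bi-Lipschitz.

We use the classical bounds for the kernel of $G$, valid up to the boundary [see Krasovskiĭ (1967)]:
$$|D_x^kD_y^lG(x,y)|\le C|x-y|^{2-d-k-l},\qquad k+l\ge1 .\tag{2.6}$$
Let $m\in\{0,1,2\}$. Suppose that $g$ vanishes outside a ball $B(z,r)\subset\Omega$, satisfies $|D^kg|\le C_kr^{-d-m-k}$ for all $k$, and is orthogonal to the polynomials of degree less than $m$. Then
$$|D^kGg(x)|\le C(r+|x-z|)^{2-d-m-k},\qquad m+k\ge1 .\tag{2.7}$$
For $|x-z|\ge2r$, this follows from (2.6) and Taylor's formula in $y$. For $|x-z|<2r$, (2.6) gives the case $k=1$. Integration then gives $k=0$, and rescaled Schauder estimates give $k\ge2$. In particular,
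$$|D^k\zeta_t(x)|\le C(h+|x-t|)^{-d-k}.\tag{2.8}$$

Let $\mu=\sum m_i\delta_{u_i}$ be a probability measure with positive masses at finitely many distinct sites $u_i\in\bar\Omega$. Let $\nabla\varphi_\mu$ be the Brenier map from $P$ to $\sum m_i\delta_{Q(u_i)}$, and put $V_\mu=Q^{-1}\circ\nabla\varphi_\mu$. Set
$$\beta(x,y)=\varphi(x)-\varphi(y)-Q(y)\cdot(x-y).$$
There are weights $w_i$, unique up to a common constant, such that $V_\mu=u_i$ a.e. on the cell
$$S_i=\{x\in\Omega:\ p_i(x)\ge p_j(x)\text{ for all }j\},\qquad p_i=w_i-\beta(\cdot,u_i).$$
Each difference $p_i-p_j$ is affine. So $S_i$ is convex, and its outer normal on the face $\Gamma_{ij}=S_i\cap S_j$ is $(Q(u_j)-Q(u_i))/\ell_{ij}$, where $\ell_{ij}=|Q(u_i)-Q(u_j)|$.

Write $|\Gamma_{ij}|$ for the $(d-1)$-dimensional measure of the face. For a function $\Theta(x,y)$, define
$$c_{ij}=\frac{|\Gamma_{ij}|}{\ell_{ij}},\qquad b_{ij}[\Theta]=\frac1{\ell_{ij}}\int_{\Gamma_{ij}}\{\Theta(x,u_i)-\Theta(x,u_j)\}\,dx .$$
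Thus $|b_{ij}[\Theta]|\le C|\Gamma_{ij}|\sup|\nabla_y\Theta|$, where the supremum is over $x\in\Gamma_{ij}$ and $y\in[u_i,u_j]$.

As long as all cells have positive volume, $\int_{S_i}\chi$ is a $C^1$ function of the weights and sites for each continuous $\chi$. Its derivative is
$$\sum_j\frac1{\ell_{ij}}\int_{\Gamma_{ij}}\chi\,(\dot p_i-\dot p_j).\tag{2.9}$$
This is the usual formula for moving the facets of a convex polytope; see Kitagawa, Mérigot and Thibert (2019) and de Gournay, Kahn and Lebrat (2019). The graph with conductances $c_{ij}$ is connected. By the implicit function theorem, the normalized weights are therefore $C^1$ functions of the masses and sites.

Finally, for smooth $\zeta$ put
$$R_\zeta(x,y)=\zeta(y)-\zeta(x)-\nabla\zeta(x)\cdot A(x)(Q(y)-Q(x)),\qquad N_\zeta(\mu)=\int_\Omega R_\zeta(x,V_\mu(x))\,dx .$$
If $\int g=0$ and $\zeta=Gg$, integration by parts gives
$$\int g\,(\varphi_\mu-\varphi)=\int\nabla\zeta\cdot A\,(Q(V_\mu)-Q)=\int\zeta\,d\mu-N_\zeta(\mu).\tag{2.10}$$
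Since $\nabla_yR_\zeta=\nabla\zeta(y)-q(y)A(x)\nabla\zeta(x)$, we have
$$|R_\zeta(x,y)|+|x-y|\,|\nabla_yR_\zeta(x,y)|\le C|x-y|^2\sup_{[x,y]}(|\nabla\zeta|+|D^2\zeta|).\tag{2.11}$$
Write $N(t)=N_{\zeta_t}(P_n)$. By (2.10), $T_n(t)-\int g_t\varphi=Z_n(t)-N(t)$, and $EZ_n(t)=0$. Theorem 2.1 is thus a statement about $N-EN$ and $EN$.

### 2.2. Localization of the cells

Fix a smooth probability density $\kappa$ supported in the unit ball, and put $\kappa_r(x)=r^{-d}\kappa(x/r)$. For $0<\delta<1$, let $\mathcal F_\delta$ consist of the functions
$$\delta(\delta r)^{-d/2}\kappa\Big(\frac{\cdot-z}r\Big),\qquad z\in\mathbb R^d,\ \delta\le r\le1,$$
and
$$G[e\cdot\nabla\kappa_r(\cdot-z)],\qquad|e|=1,\ r\ge\delta,\ B(z,r)\subset\Omega .$$

**Lemma 2.4.** *There is $C_1\ge1$ such that $\sup_{\chi\in\mathcal F_\delta}|\int\chi\,d(\mu-P)|\le\delta$ implies $\|V_\mu-\mathrm{id}\|_\infty\le C_1\delta$.*

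*Proof.* Suppose not. Then there are $\mu_k,\delta_k$ satisfying the hypothesis, with maps $V_k$ and potentials $\varphi_k$, such that $M_k=\|V_k-\mathrm{id}\|_\infty\ge k\delta_k$. Choose $x_k$ in the interior of a cell with $|V_k(x_k)-x_k|\ge M_k/2$. We pass to subsequences freely. Let $x_k\to x_*$ and $V_k(x_k)\to x'$.

Since $\delta_k\to0$, the first family of functions shows that $\mu_k\to P$ weakly. By compactness and the uniqueness of the Brenier map, $\nabla\varphi_k\to Q$ a.e. The monotonicity of $\nabla\varphi_k$ gives, in the limit, $(Q(x')-Q(z))\cdot(x_*-z)\ge0$ for all $z\in\bar\Omega$. The choice $z=(x'+x_*)/2$ forces $x'=x_*$. Hence $M_k\to0$.

The balls $(\Omega-x_k)/M_k$ converge to a set $H$ with $0\in\bar H$, which is either $\mathbb R^d$ or an open half-space. Put
$$\tilde V_k(y)=\frac{V_k(x_k+M_ky)-x_k}{M_k},\qquad q_*=q(x_*).$$
Then $|\tilde V_k-\mathrm{id}|\le1$. The map $y\mapsto\{\nabla\varphi_k(x_k+M_ky)-Q(x_k)\}/M_k$ is the gradient of a convex function, and it equals $q_*\tilde V_k+o(1)$ uniformly on bounded sets. So $\tilde V_k\to\tilde V$ a.e. on $H$, where $q_*\tilde V$ is the gradient of a convex function.

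Apply the hypothesis to the first family with $r=TM_k$, for any fixed $T>0$. After rescaling, the error is at most $(T\delta_k/M_k)^{d/2}\to0$. It follows that $\tilde V$ preserves Lebesgue measure on $H$.

In the coordinates $q_*^{1/2}y$, the map $\tilde V$ is itself the gradient of a convex function $\psi$. If $H$ is a half-space, we may take it to be $\{y_d>0\}$. Then $\partial_d\psi\ge0$, so the even reflection of $\psi$ is convex. In either case we obtain a convex function on $\mathbb R^d$ whose gradient preserves Lebesgue measure. It is an Alexandrov solution of $\det D^2\psi=1$, because the slopes attained at two distinct points form a null set.

Every such entire solution is a quadratic polynomial, by the Jörgens–Calabi–Pogorelov theorem [see Caffarelli and Li (2003) or Figalli (2017)]. As the displacement is bounded, $\tilde V(y)=y+v$ for a vector $v$ with $H+v=H$.

Let $y_*=\lim\tilde V_k(0)\in\bar H$, so that $|y_*|\ge1/2$. Monotonicity gives $q_*(y_*-y-v)\cdot y\le0$ for all $y\in\bar H$. Taking $y=(y_*-v)/2$, we find $v=y_*$. Thus $|v|\ge1/2$.

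Now fix $T\ge1$ and a closed ball of center $y_0$ and radius $T$ inside $H$. Take $r=TM_k$, $z=x_k+M_ky_0$ and $e=q_*v/|q_*v|$. Apply (2.10) to $g=e\cdot\nabla\kappa_r(\cdot-z)$. Its left side has absolute value $M_k(|q_*v|+o(1))$. By the hypothesis, (2.7) with $m=1$, and (2.11), its right side is at most
$$\delta_k+CM_k^2\int(r+|x-z|)^{-d-1}dx\le\delta_k+CM_k/T$$
in absolute value, with $C$ independent of $T$. This is a contradiction for large $T$. □

From now on,
$$\delta=\big((\log n)^4/n\big)^{1/d},\qquad\epsilon=C_1\delta .$$
By (2.7), every $\chi\in\mathcal F_\delta$ satisfies
$$|\chi|\le C\delta^{1-d},\qquad|\nabla\chi|\le C\delta^{-d},\qquad\int_\Omega\chi^2\le C\delta^{2-d}\log n .$$
The class has a $1/n$-net in the supremum norm with at most $n^C$ elements. Let $\mathcal A_n$ be the event that $\sup_{\mathcal F_\delta}|\int\chi\,d(P_n-P)|\le\delta/2$. Bernstein's inequality gives
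$$\Pr(\mathcal A_n^c)\le\exp\{-c(\log n)^3\}.\tag{2.12}$$
The bounds on $\chi$ and $\nabla\chi$ also show the following. On $\mathcal A_n$, Lemma 2.4 applies to every measure obtained from $P_n$ by relocating a mass of at most $1/n$, or by moving each site a distance of at most $n^{-2}$.

Call $\mu$ *regular* if $\|V_\mu-\mathrm{id}\|_\infty\le\epsilon$ and all its masses, with at most one exception, are at least $1/(2n)$. For such $\mu$:

- Every point of $\bar\Omega$ is within $\epsilon$ of a site.
- Every ball of radius $C\epsilon$ contains at most $\Lambda$ sites, because the cells have disjoint interiors.
- Adjacent sites are at most $2\epsilon$ apart.
- By convexity, $\sum_j|\Gamma_{ij}|\le C\epsilon^{d-1}$.

Consequently, if $k>0$ changes by at most a constant factor over distances $\epsilon$, then
$$\epsilon^d\sum_ik(u_i)\le\Lambda\int_\Omega k .\tag{2.13}$$

### 2.3. A gradient estimate on the graph of cells

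Write $\omega_{z,r}(x)=(r+|x-z|)^{-d}$. For $\epsilon\le r\le1$ we have
$$\int_{|y|\le C}(\epsilon+|y|)^{-d}\,\omega_{z,r}(x-y)\,dy\le\Lambda\,\omega_{z,r}(x).\tag{2.14}$$
To see this, split the integral at $|y|=(r+|x-z|)/2$. On each part, one factor is at most $2^d\omega_{z,r}(x)$ and the other has integral $O(\log n)$.

**Lemma 2.5.** *There is a quantity $\Lambda_0$ of the type $\Lambda$ with the following property. Let $\mu$ be regular, and let $\omega=\omega_{z,r}$ with $z\in\bar\Omega$ and $\Lambda_0\epsilon\le r\le1$. Suppose that $b_{ij}=-b_{ji}$, that $|b_{ij}|\le|\Gamma_{ij}|\,\omega(u_i)$, and that*
$$\sum_jc_{ij}(v_i-v_j)=\sum_jb_{ij}\qquad\text{for all }i.\tag{2.15}$$
*Then $|v_i-v_j|\le\Lambda\epsilon\,\omega(u_i)$ whenever $|u_i-u_j|\le10\epsilon$.*

Equation (2.15) always has a solution, since the graph is connected and the right sides sum to zero.

*Proof.* Let $v$ be the function equal to $v_i$ on $S_i$. Put $\mathcal E_i=\sum_jc_{ij}(v_i-v_j)^2$ and, for $x\in\mathbb R^d$,
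$$Y(x)=\Big(\epsilon^{-d}\sum_{u_i\in B(x,30\epsilon)}\mathcal E_i\Big)^{1/2},\qquad Y^*(x)=\int(\epsilon+|x-y|)^{-d}\,Y(y)\,dy .$$
By the Cauchy–Schwarz inequality,
$$\sum_j|\Gamma_{ij}|\,|v_i-v_j|\le C\epsilon^{d/2}\mathcal E_i^{1/2}\le C\epsilon^dY(x),\qquad x\in B(u_i,30\epsilon).\tag{2.16}$$

*Step 1: short distances.* Apply the $L^1$ Poincaré inequality for functions of bounded variation on the convex set $\Omega\cap B(x,25\epsilon)$. If $\bar v$ is the mean of $v$ over this set, (2.16) bounds the integral of $|v-\bar v|$ by $\Lambda\epsilon^{d+1}Y(x)$. Hence $|v_i-\bar v|\le\Lambda\epsilon Y(x)$ for every site in $B(x,23\epsilon)$ of mass at least $1/(2n)$.

At the exceptional site, (2.15) expresses $v_i$ as a weighted average of the numbers $v_j+b_{ij}/c_{ij}$ over adjacent sites. Also $|b_{ij}|/c_{ij}\le C\epsilon\,\omega(u_i)$. Therefore
$$|v_i-v_j|\le\Lambda\epsilon\{Y(x)+\omega(x)\},\qquad u_i,u_j\in B(x,20\epsilon).\tag{2.17}$$

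*Step 2: comparison with the continuum.* Let $32\epsilon\le\rho\le r$. The bounds below do not depend on $\rho$ except where it is displayed. Take two sites with $|u_a-u_b|\le10\rho$.

Let $\kappa^a,\kappa^b$ be translates of $\kappa_\epsilon$ supported in $\Omega\cap B(u_a,2\epsilon)$ and $\Omega\cap B(u_b,2\epsilon)$. Put $\zeta=G(\kappa^a-\kappa^b)$ and $k=\omega_{u_a,\epsilon}+\omega_{u_b,\epsilon}$. Then
$$|\nabla\zeta|\le C\rho k,\qquad|\nabla\zeta|+|D^2\zeta|\le Ck .$$
These bounds follow from (2.7) with $m=0$, except for the first when $|x-u_a|>30\rho$. There we use (2.6) for $D_xD_yG$.

Apply the divergence theorem on each cell, and use
$$\nabla\zeta(x)\cdot A(x)(Q(u_j)-Q(u_i))=\zeta(u_j)-\zeta(u_i)-R_\zeta(x,u_j)+R_\zeta(x,u_i).$$
This gives
$$\int(\kappa^a-\kappa^b)v=\sum_{i<j}c_{ij}(v_i-v_j)(\zeta(u_i)-\zeta(u_j))-\sum_{i<j}(v_i-v_j)\,b_{ij}[R_\zeta].$$
By (2.15), the first sum equals $\sum_{i<j}b_{ij}(\zeta(u_i)-\zeta(u_j))$. By (2.13) and (2.14), its absolute value is at most
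$$C\rho\,\epsilon^d\sum_i\omega(u_i)k(u_i)\le\Lambda\rho\,\omega(u_a).$$
By (2.11) and (2.16), the absolute value of the second sum is at most
$$C\epsilon^{d+1}\sum_ik(u_i)\inf_{B(u_i,\epsilon)}Y\le\Lambda\epsilon\{Y^*(u_a)+Y^*(u_b)\}.$$
Finally, (2.17) gives $|\int\kappa^av-v_a|\le\Lambda\epsilon\{Y^*(u_a)+\omega(u_a)\}$, and likewise for $b$. Hence
$$|v_a-v_b|\le\Lambda\{\rho\,\omega(u_a)+\epsilon Y^*(u_a)+\epsilon Y^*(u_b)\}.\tag{2.18}$$

*Step 3: absorption.* Define the finite number
$$M=\sup_{x\in\mathbb R^d}\frac1{\omega(x)}\Big(\rho^{-d}\int_{B(x,\rho)}Y^2\Big)^{1/2}.$$
Fix $x$ such that $B(x,4\rho)$ contains a site. For any other $x$ the integral vanishes. Minkowski's inequality and (2.14) give
$$\int_{B(x,5\rho)}(Y^*)^2\le\Lambda\rho^dM^2\omega(x)^2 .$$
The function $Y^*$ changes by at most a constant factor over distances $\epsilon$. Let $u_a$ minimize it among the sites in $B(x,4\rho)$, and put $f_i=v_i-v_a$. Then (2.18) yields
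$$\epsilon^d\sum_{u_i\in B(x,4\rho)}f_i^2\le\Lambda\rho^d(\rho+\epsilon M)^2\omega(x)^2 .\tag{2.19}$$

Choose $\theta$ with $1_{B(x,2\rho)}\le\theta\le1_{B(x,3\rho)}$ and $|\nabla\theta|\le C/\rho$, and put $\theta_i=\theta(u_i)$. Multiply (2.15) by $\theta_i^2f_i$ and sum over $i$. We use the identities
$$(f_i-f_j)(\theta_i^2f_i-\theta_j^2f_j)=(\theta_if_i-\theta_jf_j)^2-f_if_j(\theta_i-\theta_j)^2,$$
$$\theta_i^2f_i-\theta_j^2f_j=\theta_i(\theta_if_i-\theta_jf_j)+(\theta_i-\theta_j)\theta_jf_j ,$$
and the bounds
$$c_{ij}(\theta_i-\theta_j)^2\le C|\Gamma_{ij}|\,\epsilon\rho^{-2},\qquad b_{ij}^2/c_{ij}\le C|\Gamma_{ij}|\,\epsilon\,\omega(u_i)^2 .$$
Young's inequality then gives
$$\int_{B(x,\rho)}Y^2\le C\sum_{i<j}c_{ij}(\theta_if_i-\theta_jf_j)^2\le C\epsilon^d\sum_{u_i\in B(x,4\rho)}\{\rho^{-2}f_i^2+\omega(x)^2\}.$$

With (2.19), this shows that $M\le\Lambda_1(1+\epsilon M/\rho)$, where $\Lambda_1\ge16$ is of the type $\Lambda$ and does not depend on $\rho$. Put $\Lambda_0=2\Lambda_1$ and $\rho=\Lambda_0\epsilon$. Then $M\le\Lambda_0$, so
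$$\mathcal E_i\le C\int_{B(u_i,\rho)}Y^2\le\Lambda\epsilon^d\omega(u_i)^2 .$$
Hence $Y\le\Lambda\omega$, and (2.17) completes the proof. □

If $\gamma$ is large enough, (1.6) implies $h\ge\Lambda_0\epsilon$. In the next two subsections we write $\omega=\omega_{t,h}$.

### 2.4. Fluctuations of the remainder

By (2.8) and (2.11), we always have $|N(t)|\le n^C$, and
$$|N(t)|\le C\epsilon^2h^{-2}\quad\text{on }\mathcal A_n.\tag{2.20}$$

**Lemma 2.6.** *With probability 1, $\sup_{t\in J}|N(t)-EN(t)|\le\Lambda(\epsilon/h)(nh^d)^{-1/2}$ for all large $n$.*

*Proof.* Fix $t$. Let $N^{(k)}$ be the value of $N=N(t)$ when $U_k$ is replaced by an independent copy $U'$. On $\mathcal A_n$, the measures
$$\mu_s=P_n+\frac sn(\delta_{U'}-\delta_{U_k}),\qquad0<s<1,$$
are regular.

For fixed $s$, let $v$ solve (2.15) with $b_{ij}=b_{ij}[R_{\zeta_t}]$. Formula (2.9) gives $\dot m_i=\sum_jc_{ij}(\dot w_i-\dot w_j)$. It also gives, by the symmetry of the $c_{ij}$,
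$$\frac d{ds}N_{\zeta_t}(\mu_s)=\sum_i\dot w_i\sum_jb_{ij}=\sum_iv_i\dot m_i=\frac{v_{U'}-v_{U_k}}n .$$
Here $v_{U'}$ and $v_{U_k}$ are the values of $v$ at these two sites.

By (2.8) and (2.11), $|b_{ij}|\le C|\Gamma_{ij}|\,\epsilon h^{-2}\omega(u_i)$. Lemma 2.5 therefore bounds $|v_i-v_j|$ by $\Lambda\epsilon^2h^{-2}\omega(u_i)$ for sites at most $10\epsilon$ apart.

Join $U_k$ and $U'$ to $\partial\Omega$ along rays pointing away from $t$, and join the two endpoints along $\partial\Omega$. Sum the last bound over sites that follow this path in steps of order $\epsilon$. The map $s\mapsto N_{\zeta_t}(\mu_s)$ is continuous on $[0,1]$, by the stability of Brenier maps. So
$$|N-N^{(k)}|\le\frac{\psi(U_k)+\psi(U')}n,\qquad\psi(x)=\Lambda\epsilon h^{-2}(h+|x-t|)^{1-d}.$$

We have $\int_\Omega\psi^2\le\Lambda\epsilon^2h^{-d-2}$. Together with (2.13), this gives
$$\mathcal V:=\sum_kE\big[(N-N^{(k)})^2\mid U_1,\dots,U_n\big]\le\Lambda(\epsilon/h)^2(nh^d)^{-1}\quad\text{on }\mathcal A_n,$$
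while $\mathcal V\le n^C$ always.

Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies, for any function $N$ of independent variables and any $p\ge2$, that
$$\|N-EN\|_p\le C\sqrt p\,\|\mathcal V^{1/2}\|_p .$$
Take $p=\log n$. By (2.12), the event $\mathcal A_n^c$ contributes at most $n^Ce^{-c(\log n)^2}$ to the right side. For every fixed $a$, Markov's inequality now gives
$$\Pr\{|N-EN|>e^a\Lambda(\epsilon/h)(nh^d)^{-1/2}\}\le n^{-a}.$$
Both $N(t)$ and $EN(t)$ are Lipschitz in $t$ with constant $n^C$. A net of polynomial size and the Borel–Cantelli lemma finish the proof. □

### 2.5. The mean of the remainder

**Lemma 2.7.** *If $d\ge3$, then $\sup_{t\in J}|EN(t)|\le\Lambda\epsilon^2$.*

The factor $h^{-2}$ in (2.20) comes from two derivatives of $\zeta_t$. The proof transfers both derivatives to the law of the cells.

*Proof. Step 1: reduction.* Put $\tau=\operatorname{dist}(J,\partial\Omega)/6$. Let $\zeta$ be the product of $\zeta_t$ and a smooth cutoff that equals 1 on $B(t,\tau)$ and vanishes outside $B(t,2\tau)$. The function $\zeta_t-\zeta$ has bounded $C^2$ norm, so it contributes $O(\epsilon^2)$ to $EN(t)$.

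For a vector $e$, let $\mathcal D_e=e\cdot(\nabla_x+\nabla_y)$, and write $\mathcal D_a$ for the coordinate directions. Put
$$W(x,y)=y-x-A(x)(Q(y)-Q(x)).$$
The function $W$ and each $\mathcal D_aW$ vanish to second order on the diagonal. Taylor's formula gives
$$R_\zeta=\sum_{a,b}\mathcal D_a\mathcal D_b\Theta_{ab}+\sum_a\mathcal D_a\Theta_a+\Theta_0,$$
where
$$\Theta_{ab}=(y-x)_a(y-x)_b\int_0^1(1-s)\,\zeta(x+s(y-x))\,ds,$$
$$\Theta_a=\zeta(x)W_a,\qquad\Theta_0=-\zeta(x)\sum_a\mathcal D_aW_a .$$

Multiply each of these functions by a smooth cutoff of $(y-x)/\epsilon$, equal to 1 on the closed unit ball and vanishing outside $B(0,2)$. This operation commutes with $\mathcal D_e$ and changes nothing on $\mathcal A_n$. Each resulting function $\Theta$ is smooth and supported in $B(t,3\tau)^2$. Its derivatives of order at most three are bounded by $n^C$, and
$$|\Theta|\le C\epsilon^2\omega(x),\qquad|\nabla\Theta|\le C\epsilon\,\omega(x).\tag{2.21}$$

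For a unit vector $e$, define
$$I(s)=E\int_\Omega\Theta(x-se,\,V_{P_n}(x)-se)\,dx .$$
By polarization, it suffices to bound $I(0)$, $I'(0)$ and $I''(0)$ by $\Lambda\epsilon^2$. For $I(0)$ this follows from (2.21). Since $|I'''|\le n^C$, it is enough to prove the following for $s=\pm n^{-M}$, where $M\ge3$ is a large constant:
$$|I(s)-I(0)-sT|\le\Lambda\epsilon^2s^2,\qquad|T|\le\Lambda\epsilon^2,\tag{2.22}$$
with the same $T$ for both signs.

*Step 2: moving the sample.* Let $\theta$ be a smooth cutoff equal to 1 on $B(t,4\tau)$ and vanishing outside $B(t,5\tau)$. The vector field
$$\xi_a=\frac1{d-1}\sum_b\partial_b\{\theta(x)(e_ax_b-e_bx_a)\}$$
is divergence free and equals $e$ on $B(t,4\tau)$. Its flow $\Phi_s$ preserves $P$, so the sample $(\Phi_sU_i)$ has the same law as $(U_i)$. For small $s$, we have $\Theta(x-se,y-se)=\Theta(\Phi_{-s}x,\Phi_{-s}y)$.

Let $w_i(s)$ be the weights of the moved sample, and let $S_i(s)$ be the image of its $i$th cell under $\Phi_{-s}$. Then
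$$I(s)=E\sum_i\int_{S_i(s)}\Theta(x,U_i)\,dx .\tag{2.23}$$
The sets $S_i(s)$ partition $\Omega$ up to null sets, and each has volume $1/n$. The set $S_i(s)$ is where $i$ maximizes
$$p_i(x,s)=w_i(s)-\beta(\Phi_sx,\Phi_sU_i).$$

We now work on $\mathcal A_n$. For $|s|\le n^{-M}$, the moved sample is regular and $S_i(s)\subset B(U_i,2\epsilon)$. The function $\beta(\Phi_sx,\Phi_sy)$ and its $s$-derivatives vanish to second order on the diagonal. Let $\dot\beta$ be its first $s$-derivative at $s=0$.

Differentiate the volume constraints by (2.9). This gives
$$\sum_jc_{ij}(\dot w_i-\dot w_j)=\sum_jb_{ij}[\dot\beta].$$
Indeed, the term $\xi(x)\cdot\nabla_x\beta$ in $\dot\beta$, which does not arise in (2.9), adds only $\int_{\partial S_i}\xi\cdot\nu=0$ to the right side.

Since $|b_{ij}[\dot\beta]|\le C\epsilon|\Gamma_{ij}|$, Lemma 2.5 with $r=1$ gives $|\dot w_i-\dot w_j|\le\Lambda\epsilon^2$ for sites at most $10\epsilon$ apart. By the group property of the flow, the same bound holds at every time of absolute value at most $n^{-M}$.

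Put
$$\Delta_i=p_i(\cdot,s)-p_i(\cdot,0),\qquad\Omega_i=\Omega\cap B(U_i,3\epsilon),\qquad\mathcal N_i=\{j\ne i:|U_j-U_i|\le6\epsilon\}.$$
We have shown that, on $\Omega_i$ and for $j\in\mathcal N_i$,
$$|\Delta_i-\Delta_j|+\epsilon|\nabla(\Delta_i-\Delta_j)|\le\Lambda\epsilon^2|s|.\tag{2.24}$$

*Step 3: expansion of one cell.* For fixed $i$, let $\vartheta_{jk}$ be the angle between $X_j-X_i$ and $X_k-X_i$. Set
$$\Xi_i=\sum_{j\in\mathcal N_i}\frac{\epsilon^2}{\ell_{ij}^2}\Big(1+\frac{1\{\operatorname{dist}(U_i,\partial\Omega)\le4\epsilon\}}\epsilon+\sum_{k\in\mathcal N_i\setminus\{j\}}\frac1{\sin\vartheta_{jk}}\Big).$$
We claim that if $|\chi|\le1$ and $\chi$ has Lipschitz constant $1/\epsilon$ on $\Omega_i$, then
$$\Big|\int_{S_i(s)}\chi-\int_{S_i}\chi-\sum_j\frac1{\ell_{ij}}\int_{\Gamma_{ij}}\chi\,(\Delta_i-\Delta_j)\Big|\le\Lambda s^2\epsilon^d\,\Xi_i .\tag{2.25}$$

Put $\lambda_j=\Lambda\epsilon^2|s|/\ell_{ij}$, with $\Lambda$ as in (2.24). If some $\lambda_j$ exceeds $\epsilon$, the left side of (2.25) is at most $C\epsilon^{d-2}\max_j\lambda_j^2$, and the claim holds. So assume that all $\lambda_j\le\epsilon$.

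Extend $\chi$ and $f_j=(\Delta_i-\Delta_j)/\ell_{ij}$ to $\mathbb R^d$, keeping their bounds and Lipschitz constants. Let $y_j(x)$ be the signed distance to the hyperplane $\{p_i(\cdot,0)=p_j(\cdot,0)\}$, taken negative on the side of $S_i$. Put
$$H_j=\{y_j\le0\},\qquad H_j'=\{y_j\le f_j\}.$$
Every point of $\Omega_i$ lies in a cell whose index is in $\mathcal N_i\cup\{i\}$. Hence, with $j$ ranging over $\mathcal N_i$,
$$S_i=\Omega_i\cap\bigcap_jH_j,\qquad S_i(s)=\Omega_i\cap\bigcap_jH_j' .$$
By convexity, also $S_i=\Omega\cap\bigcap_jH_j$. Telescoping gives
$$1_{S_i(s)}-1_{S_i}=\sum_j(1_{H_j'}-1_{H_j})\,\Pi_j,\qquad\Pi_j=1_{\Omega_i}\prod_{k<j}1_{H_k'}\prod_{k>j}1_{H_k}.$$

The $j$th term is supported in the slab $|y_j|\le\lambda_j$. There we replace $\Pi_j(x)$ by $1_{\Gamma_{ij}}(\pi_jx)$, where $\pi_j$ is the orthogonal projection onto $\{y_j=0\}$. The two factors can differ only at points of $B(U_i,3\epsilon)$ of the following two kinds.

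- Points with $|y_k|\le\lambda_j+\lambda_k$ for some $k\ne j$. For each $k$, those in the slab have volume at most $C\lambda_j(\lambda_j+\lambda_k)\epsilon^{d-2}/\sin\vartheta_{jk}$.
- Points within $\lambda_j$ of $\partial\Omega$. These occur only if $\operatorname{dist}(U_i,\partial\Omega)\le4\epsilon$, and those in the slab have volume at most $C\lambda_j^2\epsilon^{d-3}$. To see this, take $x_1$ normal to the slab and fix $x_1,x_4,\dots,x_d$. The remaining section is contained in a disc or an annulus of area at most $C\lambda_j$.

After the replacement, integrate along the normal through each $z\in\Gamma_{ij}$. Within the slab, $f_j$ differs from $f_j(z)$ by at most $\lambda_j^2/\epsilon$, and $\chi$ differs from $\chi(z)$ by at most $\lambda_j/\epsilon$. So the normal integral is $\chi(z)f_j(z)+O(\lambda_j^2/\epsilon)$. Since $|\Gamma_{ij}|\le C\epsilon^{d-1}$ and $\lambda_j\lambda_k\le\lambda_j^2+\lambda_k^2$, adding the errors proves (2.25).

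*Step 4: elimination of the weights.* Let $v$ solve (2.15) for the original sample, with $b_{ij}=b_{ij}[\Theta]$. By (2.21) and Lemma 2.5, $|v_i-v_j|\le\Lambda\epsilon^2\omega(U_i)$ for sites at most $10\epsilon$ apart. Define
$$\tilde v(x)=\frac{\sum_j(2\epsilon-|x-U_j|)_+\,v_j}{\sum_j(2\epsilon-|x-U_j|)_+},\qquad\chi_i=\Theta(\cdot,U_i)-v_i+\tilde v .$$
The denominator is at least $\epsilon$ on $\Omega$. Hence
$$|\chi_i|+\epsilon|\nabla\chi_i|\le\Lambda\epsilon^2\omega(U_i)\quad\text{a.e. on }\Omega_i .$$

The cells partition $\Omega$ and their volumes do not change. So the sum in (2.23) changes, between times $0$ and $s$, by $\sum_i(\int_{S_i(s)}\chi_i-\int_{S_i}\chi_i)$. By (2.25), this equals
$$\sum_{i<j}\frac1{\ell_{ij}}\int_{\Gamma_{ij}}(\chi_i-\chi_j)(\Delta_i-\Delta_j)+O\Big(\Lambda s^2\epsilon^{d+2}\sum_i\omega(U_i)\,\Xi_i\Big).\tag{2.26}$$

For every $i$, the choice of $v$ gives
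$$\sum_j\frac1{\ell_{ij}}\int_{\Gamma_{ij}}(\chi_i-\chi_j)=\sum_j\{b_{ij}[\Theta]-c_{ij}(v_i-v_j)\}=0 .$$
Thus the constants $w_i(s)-w_i(0)$ in $\Delta_i$ cancel from the first sum in (2.26). On $\Gamma_{ij}$, the remaining part of $\Delta_i-\Delta_j$ is
$$-s\{\dot\beta(x,U_i)-\dot\beta(x,U_j)\}+O(s^2\epsilon\,\ell_{ij}),$$
and the expression in braces is $O(\epsilon\,\ell_{ij})$. By (2.13), the first sum in (2.26) is therefore $sT_0+O(\Lambda\epsilon^2s^2)$. Here $T_0$ does not depend on $s$, and $|T_0|\le\Lambda\epsilon^2$.

It remains to take expectations. The $X_j$ have a bounded density. Since $d\ge3$, both $\epsilon^2|y|^{-2}$ and the reciprocal sine of the angle between $y$ and a fixed direction have integral $O(\epsilon^d)$ over $|y|\le C\epsilon$. Hence
$$E[\Xi_i\mid U_i]\le\Lambda\big(1+\epsilon^{-1}1\{\operatorname{dist}(U_i,\partial\Omega)\le4\epsilon\}\big).$$
The boundary layer has volume $O(\epsilon)$, and $\omega$ is bounded on it. So $\epsilon^dE\sum_i\omega(U_i)\Xi_i\le\Lambda$. By (2.12), the contribution of $\mathcal A_n^c$ to (2.23) is smaller than every power of $1/n$. This proves (2.22), with $T=E[T_01_{\mathcal A_n}]$. □

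*Proof of Theorem 2.1.* We have
$$T_n-ET_n-Z_n=-(N-EN),\qquad ET_n-\int g_t\varphi=-EN,\qquad\epsilon\le\Lambda n^{-1/d}.$$
Let $L$ run through the entries of $D^2K$. Lemma 2.6 gives (2.1). Lemma 2.7 gives (2.2) for $d\ge3$. For $d=2$, use (2.20) and (2.12). □

### 2.6. The linear term

Let $\Psi_t$ be the solution of $-\operatorname{div}(A(t)\nabla\Psi)=L$ on $\mathbb R^d$ that vanishes at infinity. Its Fourier transform $\hat L(\xi)/(\xi\cdot A(t)\xi)$ is bounded and decreases rapidly. So $t\mapsto\Psi_t$ is continuous in $L^2$. For $L=\langle B,D^2K\rangle$, Plancherel's theorem gives $\|\Psi_t\|_2=\sigma_t(B)$.

**Lemma 2.8.** *Under (1.6) and (1.7), with probability 1, for every closed ball $J'\subset\Omega$ of positive radius,*
$$\lim_{n\to\infty}a_n^{-1}\sup_{t\in J'}Z_n(t)=\max_{t\in J'}\|\Psi_t\|_2 .$$

*Proof.* We use a special case of Theorem 1 of Mason (2004). Let $\Psi$ be continuous, compactly supported, and affine on each of finitely many simplices covering its support. Under our bandwidth conditions, for each closed ball $J''\subset\Omega$ of positive radius,
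$$\lim_{n\to\infty}a_n^{-1}\sup_{t\in J''}\int h^{-d}\Psi\Big(\frac{x-t}h\Big)\,d(P_n-P)(x)=\|\Psi\|_2\quad\text{a.s.}\tag{2.27}$$

The function $y\mapsto h^d\zeta_t(t+hy)$ solves $-\operatorname{div}(A(t+hy)\nabla\,\cdot\,)=L$. By (2.8), it and each of its derivatives are bounded by $C(1+|y|)^{-d}$. Let $(t,h)\to(t_0,0)$. Every locally uniform limit solves the equation with constant coefficients $A(t_0)$ and vanishes at infinity, so it equals $\Psi_{t_0}$. By dominated convergence, the functions, extended by zero, converge to $\Psi_{t_0}$ in $L^2$.

Given $\lambda>0$, choose $\Psi$ as in (2.27) with $\|\Psi-\Psi_{t_0}\|_2<\lambda$. For $t$ in a neighborhood of $t_0$ and small $h$, the function
$$f_t=\zeta_t-h^{-d}\Psi((\cdot-t)/h)$$
satisfies $\int_\Omega f_t^2\le4\lambda^2h^{-d}$ and $|f_t|\le C_\Psi h^{-d}$. It is Lipschitz in $t$ with constant $n^C$.

Recall that $nh^d/\log n\to\infty$ and $\log h^{-1}\ge\eta\log n$. Bernstein's inequality, a net and the Borel–Cantelli lemma give
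$$\limsup_{n\to\infty}a_n^{-1}\sup_t\Big|\int f_t\,d(P_n-P)\Big|\le C\lambda\quad\text{a.s.},$$
where $t$ ranges over that neighborhood and $C$ does not depend on $\lambda$ or $\Psi$.

So, for every closed ball $J''$ in the neighborhood, all limit points of $a_n^{-1}\sup_{J''}Z_n$ lie within $C\lambda$ of $\|\Psi_{t_0}\|_2$. For the upper bound in the lemma, cover $J'$ by finitely many such balls. For the lower bound, take one inside $J'$ near a maximizer. Now let $\lambda\downarrow0$. Countably many balls suffice for all $J'$. □

*Proof of Theorem 2.2.* By (1.6), the right side of (2.1) is $O((nh^d)^{-1/2})=o(a_n)$. Lemma 2.8 therefore gives (2.3) for $b=0$, for every ball in place of $J$, and for a countable dense set of constant matrices $B$. In particular, $a_n^{-1}(\hat q_n-E\hat q_n)$ is almost surely bounded on compact subsets of $\Omega$. The general case follows by freezing $B$ and $b$ on small balls, as at the end of the last proof.

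For $d=2$, the bound (2.2) is $o(a_n)$ by (1.6). For $d\ge3$, we have $a_n\ge n^{-(1-\eta d)/2}$, and (2.4) says that $(1-\eta d)/2<2/d$. So (2.2) is again $o(a_n)$. □

*Proof of Corollary 2.3.* Uniformly on $J$, we have $\bar q_n\to q$ and $\hat q_n-\bar q_n=O(a_n)$ almost surely. Hence
$$\frac{\det\hat q_n-\det\bar q_n}{\det q}=\langle A,\hat q_n-\bar q_n\rangle+o(a_n).$$
Apply Theorem 2.2 with $B=\pm A$, and note that $\sigma_t^2(A(t))=\int K^2$. □

### 2.7. Optimal bandwidths

Suppose that $\int xx^\top K(x)\,dx=\alpha_2I$, as is the case for radial kernels. Let $\|\cdot\|$ be any norm on the symmetric matrices, and let $\mathcal B$ be its dual unit ball. Write $\Delta q$ for the entrywise Laplacian of $q$.

**Theorem 2.9.** *Assume (1.4) and (1.5), and let $h_n=c(\log n/n)^{1/(d+4)}$ with $c>0$ fixed. In every dimension $d\ge2$, with probability 1,*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac2{d+4}}\sup_{t\in J}\|\hat q_n(t)-q(t)\|=\max_{t\in J,\,B\in\mathcal B}\Big\{\frac{\alpha_2c^2}2\langle B,\Delta q(t)\rangle+\Big(\frac{2d}{(d+4)c^d}\Big)^{1/2}\sigma_t(B)\Big\}.$$
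*Also, with $m_J=\max_J|\operatorname{tr}(q^{-1}\Delta q)|$,*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac2{d+4}}\sup_{t\in J}\Big|\frac{\det\hat q_n(t)}{\det q(t)}-1\Big|=\frac{|\alpha_2|m_J}2\,c^2+\Big(\frac{2d\int K^2}{(d+4)c^d}\Big)^{1/2}.$$
*If $\alpha_2m_J\ne0$, the second limit is smallest for*
$$h_n=\Big(\frac{d^3\int K^2}{2(d+4)\,\alpha_2^2\,m_J^2}\cdot\frac{\log n}n\Big)^{1/(d+4)}.\tag{2.28}$$

*Proof.* Since $d^2>(d-4)(d+4)$, these bandwidths satisfy (1.6), (1.7) and (2.4). Uniformly on $J$,
$$\bar q_n-q=\tfrac12\alpha_2h_n^2\,\Delta q+o(h_n^2),\qquad a_n^2\sim\frac{2d}{(d+4)c^d}\Big(\frac{\log n}n\Big)^{4/(d+4)}.$$
Apply Theorem 2.2, centered at $\bar q_n$, with
$$b(t)=\tfrac12\alpha_2\langle B(t),\Delta q(t)\rangle\lim_{n\to\infty}h_n^2/a_n .$$
For the first limit, let $B$ run through finer and finer finite nets of $\mathcal B$. For the second, take $B=\pm A$ and expand the determinant. Differentiation in $c$ gives (2.28). □

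Setting $d=1$ in (2.28) gives formula (2.32) of Xiang (1994) for uncensored data.

## 3. Estimation of higher derivatives

Let $\alpha$ be a multi-index with $|\alpha|=k+2$, $k\ge0$. Then $\partial^\alpha\varphi$ is a derivative of order $k$ of an entry of $q$. We estimate it by $\hat\varphi_n^{(\alpha)}=\partial^\alpha(K_h*\hat\varphi_n)$.

**Theorem 3.1.** *Assume (1.4)–(1.7). With probability 1,*
$$\lim_{n\to\infty}\frac{h_n^k}{a_n}\sup_{t\in J}\big|\hat\varphi_n^{(\alpha)}(t)-E\hat\varphi_n^{(\alpha)}(t)\big|=\max_{t\in J}\Big(\frac1{(2\pi)^d}\int\frac{\xi^{2\alpha}\,|\hat K(\xi)|^2}{(\xi\cdot A(t)\xi)^2}\,d\xi\Big)^{1/2}.$$
*Under (2.4), the mean may be replaced by $K_h*\partial^\alpha\varphi$.*

*Proof.* We have $h^k\hat\varphi_n^{(\alpha)}=T_n$ for $L=(-1)^{|\alpha|}\partial^\alpha K$. This $L$ has vanishing moments of orders zero and one. Lemmas 2.6–2.8 and (2.20) apply to $\pm L$, and the proof of Theorem 2.2 goes through unchanged. □

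Suppose that the moments of $K$ of orders $1,\dots,m-1$ vanish, and take $h_n=c(\log n/n)^{1/(d+2m+2k)}$. These bandwidths satisfy (2.4) exactly when $(m+k)(d-4)<2d$. In that case Theorem 3.1 and Taylor's formula give, with probability 1,
$$\sup_{t\in J}\big|\hat\varphi_n^{(\alpha)}(t)-\partial^\alpha\varphi(t)\big|=O\Big(\Big(\frac{\log n}n\Big)^{m/(d+2m+2k)}\Big).$$
This covers all $m$ and $k$ when $d\le4$, and $m=2$, $k=0$ in every dimension. We do not know whether the restriction is necessary in the remaining cases.

## References

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

Bou-Rabee, A. and Gwynne, E. (2024). Random walk on sphere packings and Delaunay triangulations in arbitrary dimension. Preprint.

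Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.* **144** 453–496.

Caffarelli, L. and Li, Y. Y. (2003). An extension to a theorem of Jörgens, Calabi, and Pogorelov. *Comm. Pure Appl. Math.* **56** 549–583.

Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* **90** 012118.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

de Gournay, F., Kahn, J. and Lebrat, L. (2019). Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numer. Math.* **141** 429–453.

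Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

Eymard, R., Gallouët, T. and Herbin, R. (2000). Finite volume methods. In *Handbook of Numerical Analysis* **VII**. North-Holland, Amsterdam.

Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

Figalli, A. (2017). *The Monge–Ampère Equation and Its Applications.* European Mathematical Society, Zürich.

Franguridi, G. (2022). Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* **39** 779–856.

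Goldman, M. and Huesmann, M. (2022). A fluctuation result for the displacement in the optimal matching problem. *Ann. Probab.* **50** 1446–1477.

Goldman, M., Huesmann, M. and Otto, F. (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* **74** 2483–2560.

González-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

González-Sanz, A., Sheng, S., Wu, B. and Avella Medina, M. (2026). The influence function of transport-based quantiles. arXiv:2607.19080.

Kitagawa, J., Mérigot, Q. and Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* **21** 2603–2651.

Krasovskiĭ, Ju. P. (1967). Isolation of singularities of the Green's function. *Math. USSR-Izv.* **1** 935–966.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.

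Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* **74** 105–131.

Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

Urbas, J. (1997). On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.* **487** 115–124.

Viallon, V. (2007). Functional limit laws for the increments of the quantile process; with applications. *Electron. J. Stat.* **1** 496–518.

Xiang, X. (1994). A law of the logarithm for kernel quantile density estimators. *Ann. Probab.* **22** 1078–1091.
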